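# Parallel splitting after one shuffle: the sharp rate for separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The parallel splitting augmented Lagrangian method of Xu and He solves all $m$ subproblems of a separable convex program at once and then applies a correction. We ask how far its $O(1/N)$ rate can be improved if the blocks are shuffled once, divided into $k$ groups of size $p=m/k$, and then visited group by group in a fixed cyclic order. The error is the objective gap plus $\rho$ times the constraint violation, and $R$ bounds the initial distance to a solution. For general convex data of unrestricted dimension, we prove that the best worst-case expected error after $N$ sweeps is $(c_{m,p}+o(1))R\rho/N$ as $N\to\infty$. The constant is explicit and equals $\frac12\sqrt p+\frac1\pi\ln k+O(1)$. Thus no choice of regularization or correction takes a fully parallel method below $\sqrt m/2$, whereas one shuffle and a circulant correction bring a sequential method down to about $(\ln m)/\pi$. The lower bound allows arbitrary adaptive and randomized subproblem parameters. It does not cover methods that change the order between sweeps.

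**Keywords** Convex programming · Operator splitting methods · Parallel computing · Random permutation · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q25

## 1 Introduction

Consider the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \mathcal Ax:=\sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\qquad m\ge2. \tag{1.1}$$

The functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i$ are closed and convex, and each $A_i\in\mathbb R^{l\times n_i}$ has full column rank. We assume that a solution $x^*$ exists. Splitting versions of the augmented Lagrangian method (ALM) access $\theta_i$ and $\mathcal X_i$ through the subproblems

$$\arg\min\Big\{\theta_i(x_i)+\frac\beta2\|A_ix_i-q\|^2\ \Big|\ x_i\in\mathcal X_i\Big\},\qquad q\in\mathbb R^l,\ \beta>0. \tag{1.2}$$

The direct Gauss–Seidel and Jacobian splittings can both diverge [2,6], and a correction step is a common remedy. The Jacobian method of Xu and He [17] stores vectors $u_i$, which stand for $A_ix_i$, and a multiplier $\lambda$. With $s=\sum_iu_i-b$ and $\tilde s=\mathcal A\tilde x-b$, one iteration is

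$$\begin{aligned}
\tilde x_i&=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\langle\lambda-\beta s,A_ix_i\rangle+\tfrac{(1+\tau)\beta}2\|A_ix_i-u_i\|^2\Big\},\\
u_i^+&=u_i-\alpha\Big(2(u_i-A_i\tilde x_i)+\frac{\tilde s}{1+\tau}\Big),\qquad \lambda^+=\lambda-\alpha\beta(s+\tilde s).
\end{aligned}\tag{1.3}$$

They prove convergence for $\tau>(m-4)/4$ and $\alpha\in(0,1)$, and they note an $O(1/N)$ rate. Their aim is to lessen the slowdown that earlier parallel schemes suffer as $m$ grows. A later variant removes $m$ from the parameter conditions altogether [7]. Parameter conditions, however, do not tell us how the *error* must depend on $m$.

We determine this dependence for a class of methods that contains (1.3). Let $m=kp$. A *$p$-cyclic method* divides the blocks, possibly at random, into $k$ groups of size $p$. It visits the groups cyclically, solves the subproblems of one group in parallel, and may apply any correction. Let $\mathcal E_N$ be the best worst-case expected error of such methods after $N$ sweeps, as defined in Subsect. 2.1. We prove that $N\mathcal E_N\to c_{m,p}R\rho$, where

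$$c_{m,p}=\frac12\sqrt{\frac m{m-1}}\ \max_{0\le\kappa\le1}\Big\{\sqrt{(p-1)(1-\kappa)}+\frac1k\sum_{j=1}^{k-1}\sqrt{\kappa+\cot^2\frac{\pi j}k}\Big\}. \tag{1.4}$$

In particular,

$$c_{m,m}=\frac{\sqrt m}2,\qquad c_{m,1}=\frac1{2\sqrt{m(m-1)}}\sum_{j=1}^{m-1}\csc\frac{\pi j}m,\qquad c_{m,p}=\frac{\sqrt p}2+\frac{\ln k}\pi+O(1), \tag{1.5}$$

with an absolute constant in the $O(1)$. For $m=10^4$, the first two constants are $50$ and about $2.97$. The first is attained by averaging (1.3) with $\tau=(m-2)/2$ and $\alpha=1$. The main contribution is the case $p<m$, where there is an order to randomize.

The closest earlier work is that of Woodworth and Srebro [15] on averages of $m$ Lipschitz functions with proximal oracles. For small $\varepsilon$, deterministic methods need order $m/\varepsilon$ calls, and randomized methods need order $\sqrt m/\varepsilon$. Their randomized method keeps drawing fresh indices, as does the randomized block ALM of [4]. For fixed orders, the known examples are discouraging. Cyclic coordinate descent is slow on a matrix that is invariant under relabeling [14], and symmetrized orders are slow as well [16]. Exact constants are known for two affine subspaces [5], where shuffling plays no role. We know of no earlier method that keeps one cyclic order and has a constant $o(\sqrt m)$ on the class considered here. Nor do we know an earlier lower bound for such methods that grows with $m$ when the shuffle is hidden from the instance.

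Several ingredients come from elsewhere. The upper bound uses an estimate function in the manner of Nesterov [10]. Cosecant sums and the factor $(\ln m)/\pi$ are familiar from triangular truncation [8], which also enters the study of reordered Gauss–Seidel iterations [11]. The reduction of oracle complexity to a polynomial problem follows Nemirovski [9], and our treatment of randomized queries is related to the Krylov reduction in [3].

The difficulty in the lower bound is that one instance must be hard for all orders at once. We handle it by perturbing a regular simplex, which has no preferred order, and averaging out the part of the perturbation that depends on the order.

Sect. 2 fixes the model and the basic matrices. The algorithm is given in Sect. 3 and analyzed in Sect. 4. Sect. 5 proves the matching lower bound, and Sect. 6 concludes.

## 2 Preliminaries

The *spectrum* of a bounded continuous function on $\mathbb R$ is the support of its distributional Fourier transform, normalized so that $e^{\mathrm i\sigma t}$ has spectrum $\{\sigma\}$. We use Bernstein's inequality [1, Ch. 11], which extends to vectors and matrices by applying linear functionals.

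**Lemma 1** *If $f$ is bounded and continuous with spectrum in $[-\sigma,\sigma]$, then $f$ is smooth and $\sup|f'|\le\sigma\sup|f|$.*

### 2.1 The class of methods

Fix $R,\rho>0$. An *instance* is a problem (1.1), of any dimensions, with starting vectors $u_1^0,\dots,u_m^0$ such that

$$\sum_iu_i^0=b,\qquad \sum_i\|A_ix_i^*-u_i^0\|^2\le R^2$$

for some solution $x^*$. The first condition can always be enforced by an orthogonal projection, which preserves the second. The error of a point $x\in\prod_i\mathcal X_i$ is

$$e_\rho(x)=\theta(x)-\theta(x^*)+\rho\|\mathcal Ax-b\|.$$

It controls both the objective gap and the violation whenever $\rho$ exceeds the norm of a Lagrange multiplier.

A $p$-cyclic method knows $A_i,b,u^0,R,\rho,N$ and may use unlimited randomness. It chooses an ordered partition $S_1,\dots,S_k$ of the blocks into groups of size $p$, extended by $S_{t+k}=S_t$. In round $t=1,\dots,kN$ it poses one subproblem (1.2) for each $i\in S_t$, and it receives the minimizer and the value of $\theta_i$ there. The parameters $(q,\beta)$ may be any measurable functions of the known data, the randomness, and the answers from earlier rounds. The same holds for the output $\bar x\in\prod_i\mathcal X_i$. We set

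$$\mathcal E_N=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,e_\rho(\bar x).$$

### 2.2 Some basic matrices

Put $\chi_j=\cot(\pi j/k)$. Sums over $j$ run from $1$ to $k-1$. Summing a geometric series and its derivative gives

$$\sum_{d=1}^{k-1}\Big(1-\frac{2d}k\Big)e^{2\pi\mathrm ijd/k}=\mathrm i\chi_j. \tag{2.1}$$

Let $\kappa$ attain the maximum in (1.4), let $G$ be the maximum value, and put $r_j=(\kappa+\chi_j^2)^{1/2}$. The estimate in (1.5) follows from $|\chi_j|\le r_j\le|\chi_j|+1$ and $\frac1k\sum_j|\chi_j|=\frac2\pi\ln k+O(1)$.

If $p=1$, then $\kappa=1$, and we set $\eta=\frac1k\sum_jr_j^{-1}$. If $p\ge2$, then $\kappa<1$, and we set $\eta=\sqrt{(p-1)/(1-\kappa)}$. Every $r_j$ is positive, since otherwise $\kappa=0$ and the maximized function would have right derivative $+\infty$ there. The first-order optimality condition gives

$$\frac1k\sum_j\frac1{r_j}\le\eta\quad(\text{with equality if }\kappa>0),\qquad \sqrt{(p-1)(1-\kappa)}=\frac{p-1}\eta=(1-\kappa)\eta. \tag{2.2}$$

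Number the blocks so that $S_g=\{(g-1)p+1,\dots,gp\}$, and let $g(i)\in\{1,\dots,k\}$ be the group of block $i$. Write

$$y=\mathbf 1_m/\sqrt m,\qquad \Pi=I_m-yy^T,\qquad J=\mathbf 1_p\mathbf 1_p^T/p.$$

For numbers $a_j$ with $a_{k-j}=\bar a_j$, let $\operatorname{Circ}(a_j)$ be the real $k\times k$ circulant whose $(h,g)$ entry is $\frac1k\sum_ja_je^{-2\pi\mathrm ij(g-h)/k}$. It annihilates constant vectors, and its other eigenvalues are the $a_j$. Define

$$H=\eta^{-1}I_k\otimes(I_p-J)+\operatorname{Circ}(r_j)\otimes J,\qquad \gamma=pG/4.$$

Then $H\succeq0$ has kernel $\mathbb Ry$. By (2.2),

$$\operatorname{tr}H=kG,\qquad \gamma=\frac{p\eta}4+\frac p{4k}\sum_j\frac{\chi_j^2}{r_j}. \tag{2.3}$$

Matrices of order $m$ act blockwise on $(\mathbb R^l)^m$. We write $\|v\|_H^2=\langle v,Hv\rangle$ and denote the pseudoinverse by $H^+$.

Finally, let $\zeta_t\in\mathbb R^m$ equal $(k-1-2d)/(2k)$ on $S_{t-d}$ for $d=0,\dots,k-1$. Then

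$$\zeta_t-\zeta_{t-1}=\Pi\mathbf 1_{S_t},\qquad \sum_{h=0}^{k-1}\zeta_{t+h}=0. \tag{2.4}$$

### 2.3 A basic inequality

Set

$$\nu=\frac\rho R\sqrt{\frac{p(m-1)}{4k}},\qquad \beta=\frac{2\nu}\eta,\qquad Q_z(v,\mu)=\nu\|v\|_H^2+\frac\gamma\nu\|\mu\|^2-2\Big\langle\mu,\sum_iz_iv_i\Big\rangle,$$

where $z\in\mathbb R^m$, $v\in(\mathbb R^l)^m$ and $\mu\in\mathbb R^l$.

**Lemma 2** *For every $t$, every $\mu$, and every $v$ with $\sum_iv_i=0$,*

$$Q_{\zeta_{t-1}}(v,\mu)\ge\frac1{2\beta}\sum_{i\in S_t}\|\beta v_i+\mu\|^2.$$

*Proof* By rescaling $(v,\mu)$ and treating coordinates separately, we may take $\nu=1$ and $l=1$. The vector $\bar\zeta=(\zeta_{t-1}+\zeta_t)/2$ vanishes on $S_t$ and equals $\frac12-\frac dk$ on $S_{t-d}$ for $1\le d<k$. The claim becomes

$$\frac1\eta\sum_{i\in S_t}v_i^2+2\mu\bar\zeta^Tv\le\|v\|_H^2+\Big(\gamma-\frac{p\eta}4\Big)\mu^2. \tag{2.5}$$

Write $v=v'+v^e+v^o$. Here $v'$ has sum zero on each group, while $v^e$ and $v^o$ are constant on groups and are respectively even and odd under $S_{t+d}\leftrightarrow S_{t-d}$. Since $r_j=r_{k-j}$, the three parts are $H$-orthogonal.

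Let $a=\mathbf 1_{S_t}/\sqrt p$. Then $a^TH^+a=\frac1k\sum_jr_j^{-1}\le\eta$. Since $v^o$ vanishes on $S_t$,

$$\sum_{i\in S_t}v_i^2=\sum_{i\in S_t}(v_i')^2+(a^Tv^e)^2\le\eta\big(\|v'\|_H^2+\|v^e\|_H^2\big).$$

Moreover, $2\mu\bar\zeta^Tv=2\mu\bar\zeta^Tv^o\le\|v^o\|_H^2+\mu^2\bar\zeta^TH^+\bar\zeta$. By (2.1) and (2.3),

$$\bar\zeta^TH^+\bar\zeta=\frac p{4k}\sum_j\frac{\chi_j^2}{r_j}=\gamma-\frac{p\eta}4.$$

These estimates give (2.5). □

## 3 Algorithm

### 3.1 The weights

Let $T=kN$ and $n=T-k+1$. Define

$$\omega_t=\frac1k\#\{h\in\{0,\dots,k-1\}:h<t\le h+n\},\qquad z_t=\frac1k\sum_{h=0}^{k-1}\zeta_{\min\{\max\{t,h\},\,h+n\}}.$$

By (2.4), $z_0=z_T=0$ and $z_t-z_{t-1}=\omega_t\Pi\mathbf 1_{S_t}$. Hence every block receives the same total weight

$$\Lambda:=\sum_{t\le T:\,i\in S_t}\omega_t=\frac nk=N-1+\frac1k.$$

In the average defining $z_{t-1}$, the terms counted by $\omega_t$ equal $\zeta_{t-1}$. Each remaining term is some $\zeta_s$, and $Q_{\zeta_s}(v,\mu)\ge0$ when $\sum_iv_i=0$, by Lemma 2. Since $Q_z$ is affine in $z$, we obtain

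$$Q_{z_{t-1}}(v,\mu)\ge\frac{\omega_t}{2\beta}\sum_{i\in S_t}\|\beta v_i+\mu\|^2\qquad\text{whenever }\sum_iv_i=0. \tag{3.1}$$

### 3.2 The prediction and correction steps

Relabel the blocks by one uniformly random permutation and set $\lambda^0=0$. In round $t=1,\dots,T$, compute in parallel for $i\in S_t$

$$\tilde x_i^t=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\langle\lambda^{t-1},A_ix_i\rangle+\frac\beta2\|A_ix_i-u_i^{t-1}\|^2\Big\}. \tag{3.2}$$

Put $\xi_i^t=A_i\tilde x_i^t-u_i^{t-1}$ for $i\in S_t$, and $\xi_i^t=0$ otherwise. Then set $(u^t,\lambda^t)=(u^{t-1}+v,\lambda^{t-1}+\mu)$, where $(v,\mu)$ is any solution of

$$\nu Hv-z_t\mu=\omega_t\beta\Pi\xi^t,\qquad \frac\gamma\nu\mu-z_t^Tv=-\omega_t\mathbf 1^T\xi^t,\qquad \mathbf 1^Tv=0. \tag{3.3}$$

The output is $\bar x_i=\Lambda^{-1}\sum_{t:\,i\in S_t}\omega_t\tilde x_i^t$.

Lemma 3 below shows that (3.3) is solvable. It reduces to

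$$(\gamma-z_t^TH^+z_t)\mu=\omega_t(\beta z_t^TH^+\xi^t-\nu\mathbf 1^T\xi^t),\qquad v=\nu^{-1}H^+(\omega_t\beta\xi^t+z_t\mu),$$

where one may take $\mu=0$ if its coefficient vanishes. The correction therefore costs $O(m)$ vector operations per round.

### 3.3 Relation to the scheme (1.3)

For $p=m$, the correction is $v=2\Pi\xi^t$ and $\mu=-\frac{2\beta}m\mathbf 1^T\xi^t$. This is (1.3) with $\tau=(m-2)/2$, $\alpha=1$ and penalty parameter $2\beta/m$. It is also the Peaceman–Rachford form of Spingarn's decomposition method [13].

*Remark 1* The smaller values of $\tau$ admitted in [17] give no further algorithms when the initial residual $s$ is zero. In the notation of (1.3), the subproblems have penalty $(1+\tau)\beta$ and centers $q_i=u_i+(\lambda/\beta-s)/(1+\tau)$. Put $a=2-m/(1+\tau)$ and $\sigma=as$. Substitution gives

$$q_i^+=q_i-2\alpha(q_i-A_i\tilde x_i)-\frac\alpha m\Big(\sigma-2(\mathbf 1^Tq-b)+(4-a^2)\tilde s\Big),\qquad \sigma^+=\sigma-\alpha(2\sigma-a^2\tilde s).$$

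For fixed $(1+\tau)\beta$, the predictors therefore depend on $a$ only through $a^2$. Each $\tau\in(\frac{m-4}4,\frac{m-2}2)$ produces the same predictors as the larger value $\tau'$ defined by $\frac1{1+\tau}+\frac1{1+\tau'}=\frac4m$.

## 4 Convergence rate

Put $\tilde\lambda_i^t=\lambda^{t-1}-\beta\xi_i^t$. On $\Omega=\{(u,\lambda):\sum_iu_i=b\}$, define

$$\Psi_t(u,\lambda)=\sum_{s=1}^t\omega_s\sum_{i\in S_s}\langle\tilde\lambda_i^s-\lambda,A_i\tilde x_i^s-u_i\rangle-\frac\nu2\|u-u^0\|_H^2-\frac\gamma{2\nu}\|\lambda\|^2.$$

Along directions parallel to $\Omega$, the quadratic part of $\Psi_t$ is $-\frac12Q_{z_t}$.

**Lemma 3** *The systems (3.3) are solvable. For $0\le t\le T$, the point $(u^t,\lambda^t)$ maximizes $\Psi_t$ on $\Omega$, and $\Psi_t\le0$ on $\Omega$.*

*Proof* The assertion is clear for $t=0$. Suppose it holds for $t-1$. If $\sum_iv_i=0$, then

$$\Psi_t(u^{t-1}+v,\lambda^{t-1}+\mu)\le-\frac12Q_{z_{t-1}}(v,\mu)+\omega_t\sum_{i\in S_t}\langle\beta\xi_i^t+\mu,v_i-\xi_i^t\rangle.$$

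Each inner product is at most $\|\beta v_i+\mu\|^2/(4\beta)$, so (3.1) gives $\Psi_t\le0$. A quadratic function that is bounded above attains its maximum, and its maximizers are its stationary points. Since $\Psi_{t-1}$ is stationary at $(u^{t-1},\lambda^{t-1})$, the stationarity equations for $\Psi_t$ are exactly (3.3). □

**Theorem 1** *Let $m=kp\ge2$ and $N\ge1$. On every instance, the method (3.2)–(3.3) satisfies*

$$\mathbb E\,e_\rho(\bar x)\le\frac{c_{m,p}R\rho}{N-1+1/k}.$$

*Proof* Let $u_i^*=A_ix_i^*$. The optimality condition of (3.2) gives

$$\theta_i(\tilde x_i^t)-\theta_i(x_i^*)\le\langle\tilde\lambda_i^t,A_i\tilde x_i^t-u_i^*\rangle.$$

Sum these inequalities with weights $\omega_t$, and use convexity and $\Psi_T(u^*,\lambda)\le0$. For every $\lambda$,

$$\Lambda\big(\theta(\bar x)-\theta(x^*)-\langle\lambda,\mathcal A\bar x-b\rangle\big)\le\frac\nu2\|u^*-u^0\|_H^2+\frac\gamma{2\nu}\|\lambda\|^2.$$

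This holds for each labeling, so we may maximize over $\|\lambda\|\le\rho$ before taking expectations. The average of $\pi^TH\pi$ over all permutation matrices $\pi$ is $\frac{\operatorname{tr}H}{m-1}\Pi$. By (2.3) and the choice of $\nu$,

$$\Lambda\,\mathbb E\,e_\rho(\bar x)\le\frac{\nu kGR^2}{2(m-1)}+\frac{pG\rho^2}{8\nu}=\frac G2\sqrt{\frac m{m-1}}\,R\rho=c_{m,p}R\rho.\qquad\square$$

## 5 Lower bound

### 5.1 Reduction to polynomials

A *configuration* $(P,u)$ consists of orthogonal projectors $P_1,\dots,P_m$ on a Euclidean space and vectors $u_i\in\operatorname{ran}P_i$ with $\sum_i\|u_i\|^2\le1$. Complex spaces are included by regarding them as real ones.

Let $\mathcal P_N$ be the set of real polynomials in noncommuting variables $X_1,\dots,X_m$ with the following two properties:

- the constant term is $1$;
- in each monomial $X_{i_r}\cdots X_{i_1}$, at most $N-1$ indices $s$ satisfy $g(i_{s+1})\le g(i_s)$.

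These polynomials have degree at most $kN$. With $P_\pi=(P_{\pi(1)},\dots,P_{\pi(m)})$, define

$$\Phi_{P,u}(\varphi)=\frac1{m!}\sum_\pi\Big\|\varphi(P_\pi)\sum_iu_i\Big\|^2,\qquad \delta_N^2=\inf_{\varphi\in\mathcal P_N}\sup_{(P,u)}\Phi_{P,u}(\varphi).$$

**Lemma 4** *For every $N\ge1$, we have $\mathcal E_N\ge R\rho\,\delta_{N+1}$.*

*Proof* *Step 1: exchanging the infimum and supremum.* The forms $\Phi_{P,u}$ make up a bounded set $\mathcal C$ of positive semidefinite quadratic forms on a finite-dimensional space. Weighted direct sums of configurations show that $\mathcal C$ is convex. The function $(\Phi,\varphi)\mapsto\Phi(\varphi)$ is continuous, linear in $\Phi$ and convex in $\varphi$. Since $\overline{\mathcal C}$ is compact, Sion's minimax theorem [12] gives

$$\delta_{N+1}^2=\max_{\Phi\in\overline{\mathcal C}}\ \inf_{\varphi\in\mathcal P_{N+1}}\Phi(\varphi).$$

If $\Phi_0$ is in the relative interior of $\mathcal C$ and $\Phi\in\overline{\mathcal C}$, then $(1-\varepsilon)\Phi+\varepsilon\Phi_0$ lies in $\mathcal C$ and dominates $(1-\varepsilon)\Phi$. It therefore suffices to prove, for each configuration, that

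$$\mathcal E_N\ge R\rho\,\Delta,\qquad\text{where }\Delta^2=\inf_{\varphi\in\mathcal P_{N+1}}\Phi_{P,u}(\varphi).$$

*Step 2: the instance.* Put $\bar P_i=\bigoplus_\pi P_{\pi(i)}$, $\bar u_i=(m!)^{-1/2}\bigoplus_\pi u_{\pi(i)}$ and $\bar b=\sum_i\bar u_i$, and denote the underlying space by $\mathbb R^h$. For every permutation $\sigma$,

$$\|\varphi(\bar P_\sigma)\bar b\|^2=\Phi_{P,u}(\varphi). \tag{5.1}$$

Identify $\mathbb R^l$ with $\mathbb R^h\otimes\mathbb R^D$ for a large $D$. Fix a unit vector $e\in\mathbb R^D$, and let $U$ be a Haar-distributed orthogonal matrix of order $l$. Take $A_i=I$, $\mathcal X_i=\mathbb R^l$ and

$$\hat P_i=U(\bar P_i\otimes I)U^T,\quad \theta_i(x_i)=\rho\|x_i-\hat P_ix_i\|,\quad b=RU(\bar b\otimes e),\quad u_i^0=b/m.$$

This is an instance, with solution $x_i^*=RU(\bar u_i\otimes e)$ and optimal value $0$. The answer to (1.2) is determined by $q$, $\beta$ and $\hat P_iq$. The triangle inequality gives $e_\rho(x)\ge\rho\|\sum_i\hat P_ix_i-b\|$.

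*Step 3: the information available to a method.* Condition on the method's randomness. We maintain a subspace

$$\mathcal M=\mathbb R^h\otimes\mathcal F+\mathcal V\otimes e$$

and reveal the restriction of $U$ to it. Initially $\mathcal F=\{0\}$ and $\mathcal V=\mathbb R\bar b$.

For each query $q$ of a round, reveal $U^Tq$. View its component in $\mathcal M^\perp$ as an $h\times D$ matrix, add the row space of this matrix to $\mathcal F$, and reveal $U$ on the enlarged $\mathcal M$. Now $U^Tq\in\mathcal M$. After all queries of round $t$, replace $\mathcal V$ by $\mathcal V+\sum_{i\in S_t}\bar P_i\mathcal V$ and reveal $U$ on $\mathcal M$ again. This determines all answers of the round.

Each revelation evaluates $U$ or $U^T$ at vectors determined by earlier revelations. Hence $U$ remains conditionally uniform among the orthogonal maps with the revealed restriction. In particular, whenever the new component of $U^Tq$ is nonzero, its direction is uniform in $\mathcal M^\perp$.

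Treat the outputs $\bar x_i$ as $m$ further queries, enlarging only $\mathcal F$. Then $U^T\sum_i\hat P_i\bar x_i$ lies in $\mathbb R^h\otimes\mathcal F+(\sum_i\bar P_i\mathcal V)\otimes e$. Projecting onto $\mathbb R^h\otimes\mathcal F^\perp$ gives

$$e_\rho(\bar x)\ge R\rho\,\operatorname{dist}\Big(\bar b,\sum_i\bar P_i\mathcal V\Big)\operatorname{dist}(e,\mathcal F)\ge R\rho\,\Delta\operatorname{dist}(e,\mathcal F).$$

For the last inequality, note that $\mathcal V$ is spanned by products of projectors taken from strictly increasing rounds, applied to $\bar b$. In the method's labeling, such a product with one further factor is a monomial allowed in $\mathcal P_{N+1}$. Thus (5.1) applies.

*Step 4: letting $D\to\infty$.* Let $e'$ be the normalized projection of $e$ onto the current $\mathcal F^\perp$. A uniform direction in $\mathcal M^\perp$ is the direction of $Y+a\otimes e'$, where $Y$ and $a$ are independent standard Gaussians in $\mathbb R^h\otimes(\mathcal F+\mathbb Re)^\perp$ and $\mathcal V^\perp$. The row space of this matrix lies in $\mathcal F^\perp$. Each unit vector in it has inner product at most $\|a\|/\sigma_{\min}(Y)$ with $e'$.

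There are at most $m(N+1)$ enlargements of $\mathcal F$, so $\dim\mathcal F\le hm(N+1)$. The ratio above therefore tends to $0$ in probability as $D\to\infty$, uniformly in the history. Consequently $\operatorname{dist}(e,\mathcal F)\to1$ in probability. Averaging over $U$ and the method's randomness proves the claim. □

### 5.2 Two auxiliary lemmas

For a complex $m\times m$ matrix $A$ with nonzero columns, let $P[A]$ be the tuple of orthogonal projectors onto the complex lines spanned by its columns.

**Lemma 5** *Suppose that $\varphi\in\mathcal P_N$ satisfies*

$$\Phi_{P,u}(\varphi)\le\delta^2/N^2\qquad\text{for all configurations }(P,u). \tag{5.2}$$

*Then there are constants $C_0,C_1$, depending only on $m$ and $\delta$, such that $\|\varphi(P)\|\le C_0$ for every tuple of orthogonal projectors, and*

$$\|\varphi(P[A])-\varphi(P[A'])\|\le C_1N\|A-A'\|$$

*whenever all columns of $A$ and $A'$ have norm at least $1/2$.*

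*Proof* Double the underlying space. Put $P_i(t)=P_i\oplus I$ for $i\ge2$, and let $P_1(t)$ project onto

$$\{(x'+x''\sin t,\ x''\cos t):x'\in\operatorname{ran}P_1,\ x''\in\ker P_1\}.$$

For a unit vector $x$, let $x''=x-P_1x$. The vectors $(x\sin t,x''\cos t)\in\operatorname{ran}P_1(t)$ and $(0,-x''\cos t)\in\operatorname{ran}P_2(t)$ have norm at most $1$, and their sum is $(x\sin t,0)$. By (5.2),

$$\|\sin t\cdot\varphi(P(t))(x,0)\|\le\sqrt{2\,m!}\,\delta/N.$$

The expression inside the norm is a trigonometric polynomial of degree at most $3kN$. Its derivative at $0$ is $(\varphi(P)x,0)$. Lemma 1 gives the first assertion with $C_0=3m\sqrt{2\,m!}\,\delta$.

The lines spanned by corresponding columns of $A$ and $A'$ make an angle of at most $\pi\|A-A'\|$. Hence $P_i[A']=e^{K_i}P_i[A]e^{-K_i}$ for skew-Hermitian $K_i$ with $\|K_i\|\le\pi\|A-A'\|$. Along the tuples $e^{tK_i}P_i[A]e^{-tK_i}$, the value of $\varphi$ is bounded by $C_0$, and its frequencies have modulus at most $2kN\max_i\|K_i\|$. Lemma 1 gives the second assertion. □

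The next lemma supplies a perturbation that is adapted to the cyclic order.

**Lemma 6** *There are real orthogonal projectors $T_1,\dots,T_m$ on $\mathbb R^m$ such that $T_i\preceq T_{i'}$ whenever $g(i)<g(i')$, and*

$$L_0:=\frac1{\sqrt m}\sum_iy^TT_i\Pi e_i\ge\frac G2.$$

*Proof* Put

$$C=\operatorname{Circ}\Big(\frac{\sqrt\kappa+\mathrm i\chi_j}{r_j}\Big),\qquad B=I_k\otimes(I_p-J)+C\otimes J.$$

The nonzero eigenvalues of $C$ have modulus one. Thus $O=B+yy^T$ is orthogonal, with $Oy=y$ and $O\Pi=B$. Let $a_i=Be_i$, and let $D_g$ be the coordinate projector onto $S_g$. For $i\in S_g$,

$$y^TD_ha_i=\frac{C_{hg}}{\sqrt m},\qquad \|D_gy\|^2=\frac1k,\qquad \|D_ga_i\|^2=\frac{p-1+C_{11}^2}p.$$

Let $Z_i$ project onto the span of $\|D_ga_i\|D_gy+\|D_gy\|D_ga_i$, which bisects the angle between $D_gy$ and $D_ga_i$. Then $Z_i\preceq D_g$ and

$$y^TZ_ia_i=\tfrac12\big(y^TD_ga_i+\|D_gy\|\,\|D_ga_i\|\big).$$

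This identity also holds when the spanning vector is zero. The projectors $T_i=O^T(\sum_{h<g}D_h+Z_i)O$ have the required order. Since the entries of $C$ sum to zero,

$$L_0=\frac1{2k}\sum_{h,g}\operatorname{sgn}(g-h)\,C_{hg}+\frac12\sqrt{p-1+C_{11}^2}.$$

In the double sum, the entries with $g-h\equiv d\pmod k$, $1\le d<k$, have total coefficient $k-2d$. By (2.1), the sum equals $\sum_j\chi_j^2/r_j$. Also $C_{11}=\frac{\sqrt\kappa}k\sum_jr_j^{-1}$, and the Cauchy–Schwarz inequality gives

$$\sqrt{p-1+C_{11}^2}\ge\sqrt{(p-1)(1-\kappa)}+\sqrt\kappa\,C_{11}.$$

Since $\chi_j^2+\kappa=r_j^2$, we obtain $L_0\ge G/2$. □

### 5.3 The sharp constant

**Theorem 2** *For fixed $m=kp\ge2$, the minimax error of $p$-cyclic methods satisfies*

$$\lim_{N\to\infty}N\mathcal E_N=c_{m,p}R\rho.$$

*The lower bound already holds for instances of unrestricted dimension in which $A_i=I$, $\mathcal X_i=\mathbb R^l$, and each $\theta_i$ is $\rho$ times the distance to a linear subspace.*

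*Proof* By Theorem 1 and Lemma 4, it suffices to show that every $\delta>\liminf N\delta_N$ satisfies $\delta\ge c_{m,p}$. For infinitely many $N$, choose $\varphi_N\in\mathcal P_N$ satisfying (5.2). For $E\in\mathbb R^{m\times m}$, define

$$A_N(E)=\Pi+\frac{\mathrm i}NE,\qquad f_N(E)=y^T\varphi_N(P[A_N(E)])\,y,\qquad L(E)=y^TEy.$$

The columns of $A_N(E)$ have norm at least $1/\sqrt2$. By Lemma 5, the $f_N$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a bounded Lipschitz function $f$. We establish four properties of $f$.

*(a) If $L(E)=0$, then $f(E)=1$.* The vector $y_N=y+\mathrm iE^Ty/N$ satisfies $y_N^*A_N(E)=O(N^{-2})$. Projecting the columns of $A_N(E)$ onto $y_N^\perp$ therefore changes the value of $\varphi_N$ by $O(1/N)$, by Lemma 5. The new projectors annihilate $y_N$, so the new value of $\varphi_N$ fixes $y_N$. Since $y_N\to y$ and these values are bounded, $f_N(E)\to1$.

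*(b) For $W=I-2yy^T$, we have $f(WE)=f(E)$.* Indeed, $W$ is orthogonal, $WA_N(E)=A_N(WE)$ and $Wy=-y$.

*(c) With $\pi$ ranging over permutation matrices and $\delta'=\delta\sqrt{(m-1)/m}$,*

$$|L(E)|\cdot\Big|\frac1{m!}\sum_\pi f(\pi^TE\pi)\Big|\le\delta'.$$

To see this, put $w=y-\mathrm iEy/N$, and let $u_i$ be $w_i$ times the $i$th column of $A_N(E)$. Then

$$\sum_iu_i=\frac{\mathrm i}NL(E)y+O(N^{-2}),\qquad \sum_i\|u_i\|^2\to\frac{m-1}m.$$

Since $\pi^T\Pi\pi=\Pi$ and $\pi y=y$, we have $y^T\varphi_N(P[A_N(E)\pi])y=f_N(\pi^TE\pi)$. Apply (5.2) to the normalized configuration, use the Cauchy–Schwarz inequality, and pass to the limit.

*(d) Let $E_0$ have columns $T_i\Pi e_i$, with $T_i$ from Lemma 6. For every $E$, the function $t\mapsto f(E+tE_0)$ has spectrum in $(-\infty,1]$.*

This is where the cyclic order enters. Let $P=P[A_N(E)]$ and $P_i(t)=e^{\mathrm itT_i}P_ie^{-\mathrm itT_i}$. In a product $P_{i_r}(t)\cdots P_{i_1}(t)$, consecutive projectors are separated by the factors

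$$e^{-\mathrm itT_{i_{s+1}}}\,e^{\mathrm itT_{i_s}}.$$

Each such factor has frequencies at most $1$. If $g(i_{s+1})>g(i_s)$, then $T_{i_{s+1}}-T_{i_s}$ is a projector, and the frequencies are at most $0$. The two outer factors together contribute at most $1$. By the definition of $\mathcal P_N$, all frequencies of $\varphi_N(P(t))$ are at most $N$.

Thus $y^T\varphi_N(P(t/N))y$ has spectrum in $(-\infty,1]$ and is bounded by $C_0$. For fixed $t$, the matrix with columns $e^{\mathrm itT_i/N}A_N(E)e_i$ equals $A_N(E+tE_0)+O(N^{-2})$. By Lemma 5, these functions converge pointwise to $f(E+tE_0)$. Bounded pointwise convergence implies convergence as tempered distributions, which proves (d).

*Averaging.* Let $\mathcal B_r$ be the Frobenius ball of radius $r$ about $0$ in $\ker L$. Let $f^{(r)}(E)$ be the mean of $f(E+Z)$ over $Z\in\mathcal B_r$. The maps $Z\mapsto WZ$ and $Z\mapsto\pi^TZ\pi$ preserve $\mathcal B_r$ and its measure, so each $f^{(r)}$ satisfies (a)–(d).

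Along some sequence $r\to\infty$, the $f^{(r)}$ converge locally uniformly, and the limit also satisfies (a)–(d). Since $f$ is bounded, the limit is invariant under translations in $\ker L$. It therefore has the form $\psi(L(E))$ with $\psi$ bounded and continuous.

We have $L(WE)=-L(E)$, $L(\pi^TE\pi)=L(E)$ and $L(E_0)=L_0$. Properties (a)–(c) now say that

$$\psi(0)=1,\qquad \psi(-s)=\psi(s),\qquad |s\psi(s)|\le\delta'.$$

By (d) and evenness, $t\mapsto\psi(L_0t)$ has spectrum in $[-1,1]$. So does $t\mapsto t\psi(L_0t)$, which is bounded by $\delta'/L_0$ and has derivative $1$ at the origin. Lemmas 1 and 6 give $\delta'\ge L_0\ge G/2$. This is the inequality $\delta\ge c_{m,p}$. □

## 6 Conclusions

We have found the sharp asymptotic constant for splitting methods that shuffle the blocks once and then cycle through equal groups. Within full Jacobian splitting, the averaged scheme of Xu and He at $\tau=(m-2)/2$ and $\alpha=1$ attains the best constant $\sqrt m/2$. With groups of size $p$, one shuffle and a circulant correction reduce it to $\frac12\sqrt p+\frac1\pi\ln(m/p)+O(1)$, and no correction improves on $c_{m,p}$.

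The upper bound holds for every $N$ and concerns a weighted average of the predictors. The lower bound is asymptotic in $N$ and requires large dimension. The sharp constant for methods that draw a new order in every sweep is not determined here.
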